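# On the Time, Space and Sample Complexity of Simple Genetic Programming for Arbitrary Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives performance guarantees for tree-based genetic programming (GP) that hold for every Boolean target function. The algorithm is the (1+1) GP with HVL-Prime mutation and no bloat control, equipped with AND, OR, the literals and the two constants. It is proved to evolve every Boolean function in expected time polynomial in the size of the truth table, and to fit every labelling of a random training set of polynomial size in polynomial time. When the training error is suitably rounded, the same algorithm generalises almost as well as the best decision tree of depth $k$, under any distribution and any label noise. For large enough training sets its worst-case runtime on this task is $\binom nk^2$, up to factors polynomial in $n$, $2^k$ and the inverse accuracy. With class weights it also learns $k$-DNF formulae under any distribution. The analysis rests on a bound on bloat that is valid for every fitness function: after $t$ iterations with $K$ strict improvements, the tree has $O(\sqrt{(K+1)t\log t})$ leaves with high probability.

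**Keywords:** Genetic programming · Theory · Runtime analysis · Bloat · PAC learning

## 1 Introduction

Genetic programming (GP) searches for a program with a desired input/output behaviour by varying syntax trees and selecting those that do well on a training set [9]. Its appeal is generality, since the user does not have to know the size or the shape of a solution. A complexity theory of GP should therefore say what one fixed system can achieve when the target is unknown, how large its trees become, and whether they generalise.

The first runtime analyses concerned problems such as ORDER and MAJORITY, in which trees are not executed [6]. Mambrini and Oliveto [13] began the analysis of Boolean targets. They showed that the (1+1) GP with minimal function and terminal sets evolves conjunctions efficiently and fails on parity. They named larger instruction sets, bloat and overfitting as the next subjects to be understood. Lissovoi and Oliveto [10] extended the results on conjunctions. Doerr, Lissovoi and Oliveto [5] proved that conjunctions and disjunctions can be evolved when both AND and OR are available, using subtree deletion and a limit on the tree size. Conjunctions and parity have recently been analysed for Cartesian GP as well [3].

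To our knowledge, conjunctions and disjunctions remain the only Boolean targets with efficiency guarantees for syntactic tree mutation. Guarantees for arbitrary targets exist for geometric semantic GP [14], whose operators are designed to make prescribed changes to the output. Two obstacles stand in the way for ordinary mutation. A tree may have no improving neighbour, and neutral mutations may inflate it until the useful nodes are hardly ever selected. Growth without bloat control has been bounded for MAJORITY [4], but the survey [11] lists the question as open even for ORDER.

In this paper we overcome both obstacles, without changing the mutation operator or the selection rule of [13]. We first show that trees cannot grow quickly, and cannot overfit, unless the fitness improves many times. We then show that neutral mutations grow inactive code next to the root, and that a single deletion activates it. In this way the (1+1) GP performs mutations of the geometric semantic kind by itself. For $F=\{AND,OR\}$, with the literals and the constants as terminals, the main consequences are the following.

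- **Every function is evolved.** With the complete truth table of $N=2^n$ rows, the expected time is $O(N^8)$ for every target (Theorem 4).
- **Random training sets are fitted in polynomial time**, whatever their labels (Theorem 5).
- **The (1+1) GP is a learning algorithm.** With a rounded fitness it learns depth-$k$ decision trees agnostically, and with class weights it learns $k$-DNF formulae, under every distribution (Theorems 7 and 8).
- **Bloat squares the runtime.** For decision trees, about $\binom nk^2$ iterations are sufficient and, already for the parity of $k$ variables, necessary (Corollary 3).

Decision trees and DNF formulae are learnable in comparable time by purpose-built algorithms [7,19,20]. The contribution here is that a generic GP system learns them too.

In the next section we define the algorithm and the learning problems. Sect. 3 develops the general tools. Sect. 4 treats complete training sets. Sect. 5 treats incomplete training sets and generalisation. The Conclusions discuss what remains open.

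## 2 Preliminaries

A *tree* is an ordered binary tree whose internal nodes carry elements of a finite function set $F$ and whose leaves carry elements of a finite terminal set $L$. Its *size* $|X|$ is its number of leaves, so it has $2|X|-1$ nodes. We write $\mathcal T_m$ for the set of trees of size $m$. The HVL-Prime operator applies one of three operations, each with probability $1/3$. All choices are uniform and independent.

- **INS:** choose a node $v$, a function and a terminal. Put the function in the place of $v$. Its children, in random order, are the subtree at $v$ and the terminal.
- **DEL:** choose a leaf and replace its parent by the subtree at its sibling.
- **SUB:** choose a leaf and relabel it with a random terminal.

**Algorithm 1.** (1+1) GP

```
1: X_0 := a single leaf chosen uniformly from L
2: for t := 1 to ∞ do
3:     X' := HVL-Prime(X_{t-1})
4:     if f(X') ≤ f(X_{t-1}) then X_t := X' else X_t := X_{t-1}
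```

This is the algorithm of [13], observed from its first non-empty tree. Later papers call it RLS-GP. The empty tree is never accepted again, so we let DEL leave a single leaf unchanged. Time is the number of iterations. Iteration $t$ is an *improvement* if $f(X_t)<f(X_{t-1})$, and $K_t$ is the number of improvements up to time $t$.

We say that the instruction set is *standard* if $F$ is any set of binary Boolean functions that contains AND and OR, and
$$L=\{x_1,\dots,x_n,\overline{x_1},\dots,\overline{x_n},0,1\},\qquad n\ge2 .$$
Then $|F|\le16$. **From Sect. 3.2 onwards the instruction set is standard.** A fitness function, or membership in a set of trees, is *semantic* if it depends only on the Boolean function that the tree computes.

A training set $S$ is a list of $s$ pairs $(a,y)\in\{0,1\}^n\times\{0,1\}$, fixed throughout the run. The *training error* $\mathrm{err}_S(X)$ is the fraction of pairs with $X(a)\neq y$. If the pairs are drawn independently from a distribution $\mathcal D$, the *generalisation error* is $\mathrm{err}(X)=P_{(a,y)\sim\mathcal D}(X(a)\ne y)$. The *exact fitness* is $s\cdot\mathrm{err}_S$, as in [13]. The *fitness with resolution $K$* is $\lceil K\cdot\mathrm{err}_S\rceil$.

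We use the Azuma–Hoeffding inequality in the following form. If each of $t$ martingale differences lies, given the past, in an interval of length $b$, then their sum is at least $z>0$ with probability at most $e^{-2z^2/(tb^2)}$. Logarithms written $\log$ have base 2.

A given node is mutated about once in every $|X|$ iterations, which suggests a second clock. An iteration with parent $X$ is said to last $1/|X|$ *sweeps*. Since $|X_t|\le|X_0|+t$, every infinite run lasts infinitely many sweeps.

**Proposition 1.** *Suppose that, until it first occurs, an event has conditional probability at least $c/|X_t|$ in iteration $t+1$. Then the expected number of sweeps up to and including its first occurrence is at most $1/c$.*

*Proof.* Let $\sigma$ be the iteration of the first occurrence. Then $c\sum_tE\big[\mathbf 1_{\sigma>t}/|X_t|\big]\le\sum_tP(\sigma=t+1)\le1$. □

## 3 Analysis for General Fitness Functions

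In this section we develop a fitness level method for the (1+1) GP that needs no assumption on the size of the trees.

### 3.1 Analysis of Bloat

Here $F$, $L$ and $f$ are arbitrary. Theorem 1 bounds the tree size in terms of the number of improvements. Theorem 2 uses it to convert sweeps into iterations. We need two lemmas, the first of which is based on Rémy's bijection for binary trees [17].

Let $Q(X,Y)$ be the probability that HVL-Prime turns $X$ into $Y$, and let $\pi(X)=1/|\mathcal T_{|X|}|$. The measure $\pi$ gives total mass 1 to each size.

**Lemma 1.** *For all trees, $\pi(X)Q(X,Y)=\pi(Y)Q(Y,X)$. If $X$ is uniform on $\mathcal T_m$, then the results of INS, SUB and (for $m\ge2$) DEL are uniform on $\mathcal T_{m+1}$, $\mathcal T_m$ and $\mathcal T_{m-1}$ respectively.*

*Proof.* A tree in $\mathcal T_m$ admits $c_m=2(2m-1)|F||L|$ equally likely insertions. Map each pair (tree, insertion) to the pair (resulting tree, new leaf). This is a bijection onto the trees of $\mathcal T_{m+1}$ with one marked leaf, and its inverse deletes the marked leaf. The uniformity claims for INS and DEL follow, as does the identity $c_m|\mathcal T_m|=(m+1)|\mathcal T_{m+1}|$.

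For $X\in\mathcal T_m$ and $Y\in\mathcal T_{m+1}$, the number $r$ of insertions leading from $X$ to $Y$ equals the number of deletions leading from $Y$ to $X$. Hence
$$\pi(X)Q(X,Y)=\frac{r}{3c_m|\mathcal T_m|}=\frac{r}{3(m+1)|\mathcal T_{m+1}|}=\pi(Y)Q(Y,X).$$
The remaining claims hold because SUB has a symmetric transition matrix on $\mathcal T_m$. □

Let $R$ be the transition matrix of the chain that applies HVL-Prime and accepts the offspring only if its fitness *equals* that of the parent. This condition is symmetric, so also $\pi(X)R(X,Y)=\pi(Y)R(Y,X)$.

Given $J\subseteq\{1,\dots,t\}$, put $R_i=Q$ for $i\in J$ and $R_i=R$ otherwise. For a sequence of trees $\omega=(\omega_0,\dots,\omega_t)$ define
$$w_J(\omega)=\pi(\omega_0)\prod_{i=1}^tR_i(\omega_{i-1},\omega_i)=\pi(\omega_t)\prod_{i=1}^tR_i(\omega_i,\omega_{i-1}).\tag{1}$$

**Lemma 2.** *The probability that $(X_0,\dots,X_t)=\omega$ and that $J$ is the set of improvements is at most $w_J(\omega)$. Consequently, for every tree $Y$,*
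$$P(X_t=Y\text{ and }K_t\le K)\le(t+1)^K\pi(Y).$$

*Proof.* The law of $X_0$ is $\pi$ restricted to $\mathcal T_1$. An improving transition of the algorithm has the same probability as under $Q$. A transition to a different tree of equal fitness has the same probability as under $R$. The probability of staying at the same tree is at most that under $R$, because $R$ rejects more offspring. This proves the first claim.

By the last expression in (1), the sum of $w_J$ over the sequences ending in $Y$ is $\pi(Y)$. There are at most $(t+1)^K$ sets $J$ with $|J|\le K$. □

The next proof adapts the forward and backward martingale technique for reversible chains [12,16]. The (1+1) GP is not reversible, but by Lemma 2 each improvement costs only a factor $t+1$.

**Theorem 1.** *For every fitness function and all integers $t,z\ge1$ and $K\ge0$,*
$$P\big(\exists u\le t:\ K_u\le K\text{ and }|X_u|\ge2K+2+z\big)\le2(t+1)^{K+1}e^{-z^2/(2t)}.$$

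*Proof.* Let $m=2K+2+z$. The size changes by at most one per iteration. The event therefore implies that $|X_u|=m$ and $K_u\le K$ for some $u\in\{1,\dots,t\}$. Fix $u$ and $J\subseteq\{1,\dots,u\}$ with $|J|\le K$. There are at most $(t+1)^{K+1}$ such choices. By Lemma 2 it suffices to show that the sequences with $|\omega_0|=1$ and $|\omega_u|=m$ have total $w_J$-weight at most $2e^{-z^2/(2t)}$.

Let $d(X)=\sum_YR(X,Y)(|Y|-|X|)\in[-1,1]$ and $\xi_i=|\omega_i|-|\omega_{i-1}|$. Define
$$A=\sum_{i\notin J}\big(\xi_i-d(\omega_{i-1})\big),\qquad B=\sum_{i\notin J}\big(\xi_i+d(\omega_i)\big).$$
The indices outside $J$ form at most $K+1$ intervals, and on each interval the terms $d(\omega_i)-d(\omega_{i-1})$ telescope. For the sequences under consideration this gives
$$A+B\ge2(m-1-K)-2(K+1)=2z,$$
so $A\ge z$ or $B\ge z$.

Restricted to $|\omega_0|=1$, the weight $w_J$ is the law of a Markov chain with transition matrices $R_1,\dots,R_u$. Under this law the terms of $A$ are martingale differences, each confined to an interval of length 2. So the sequences with $|\omega_0|=1$ and $A\ge z$ have weight at most $e^{-z^2/(2t)}$.

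Restricted to $|\omega_u|=m$, the weight $w_J$ is, by (1), the law of a Markov chain that starts uniformly in $\mathcal T_m$ and runs from $\omega_u$ to $\omega_0$. For $i\notin J$ its step from $\omega_i$ changes the size by $-\xi_i$, with conditional mean $d(\omega_i)$. Thus the terms of $B$, read backwards, are martingale differences. So the sequences with $|\omega_u|=m$ and $B\ge z$ also have weight at most $e^{-z^2/(2t)}$. □

For $K\le t$ and $t\ge2$, the resulting size bound is $O(\sqrt{(K+1)t\log t})$, with failure probability at most $1/t$. Apart from the logarithm it cannot be improved. For $f(X)=\max\{0,K-\lfloor|X|/\ell\rfloor\}$, the size performs a lazy symmetric random walk, reflected at the last multiple of $\ell$ reached. It arrives at $K\ell$ after $O(K\ell^2)$ expected iterations.

**Theorem 2.** *Let $f$ take values in $\{0,\dots,K\}$ with $K\ge1$, and let $\tau$ be the first time at which $X_t$ belongs to a set $\mathcal A$. Suppose that from every starting tree the expected number of sweeps needed to reach $\mathcal A$ is at most $W$, where $W\ge1$. Then for every integer $\lambda\ge1$, with probability at least $1-2^{1-\lambda}$,*
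$$\tau\le C\lambda^4KW^2\ln(2KW)\qquad\text{and}\qquad\max_{u\le\tau}|X_u|\le C\lambda^3KW\ln(2KW),$$
*where $C$ is an absolute constant. In particular, the expected time is $O(KW^2\log(2KW))$ and the expected maximum size is $O(KW\log(2KW))$.*

*Proof.* Cut the run into phases, ending each phase as soon as it has lasted at least $2W$ sweeps. A phase lasts at most $2W+1\le3W$ sweeps. By Markov's inequality each phase reaches $\mathcal A$ with conditional probability at least $1/2$. So, except with probability $2^{-\lambda}$, the first $\tau$ iterations last at most $3W\lambda$ sweeps.

Let $\ell=\ln(2KW)$ and $t=\lfloor C\lambda^4KW^2\ell\rfloor$. By Theorem 1, except with probability $2^{-\lambda}$, all trees up to time $t$ have size at most
$$m=2K+2+\Big\lceil\sqrt{2t\big((K+1)\ln(t+1)+\lambda+1\big)}\Big\rceil .$$
Since $\ln(t+1)=O(\lambda\ell\ln C)$, we have $m=O(\sqrt{C\ln C}\,\lambda^3KW\ell)$, with an implied constant that does not depend on $C$. For large $C$ this gives both $m\le C\lambda^3KW\ell$ and $t/m>3W\lambda$.

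If neither exception occurs, the first $t$ iterations last at least $t/m>3W\lambda$ sweeps, so $\tau\le t$. The expectations follow by summing the tail bounds over $\lambda$. □

As a first application we bound the tree size on ORDER. There $F$ has one element and $L$ consists of the $2n$ literals. A variable $x_i$ is *expressed* if it labels a leaf with no $\overline{x_i}$ to its left, and all variables are to be expressed.

**Corollary 1.** *The (1+1) GP solves ORDER in expected time $O(n^3\log^3n)$, with expected maximum tree size $O(n^2\log^2n)$.*

*Proof.* Let $f$ count the unexpressed variables. If $f(X)=j$, then one of them is inserted as the left child of a new root with probability at least $j/(24n|X|)$, and this is an improvement. By Proposition 1, Theorem 2 applies with $K=n$ and $W=O(n\log n)$. □

### 3.2 Analysis of Neutral Mutations

A *random $k$-patch* of a tree $H$ is $H\vee G$ or $H\wedge G$, with probability $1/2$ each, where $G$ is uniform on $\mathcal T_k$. It resembles the mutation operators of geometric semantic GP [14]. The following lemma shows that the (1+1) GP makes progress whenever such a patch would, although it only ever inserts, deletes or relabels one leaf. Theorem 3 is the resulting fitness level method.

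**Lemma 3.** *Let $f$ and $\mathcal A$ be semantic. Suppose that a random $k$-patch strictly improves every tree $H\notin\mathcal A$ of fitness $i$ with probability at least $p>0$. Then, from any tree of fitness $i$, the expected number of sweeps until the current tree lies in $\mathcal A$ or has fitness below $i$ is $O(ne^{25\sqrt k}/p)$.*

*Proof.* A mutation is *inside* a subtree $Z$ if it is an INS at a node of $Z$, a SUB at a leaf of $Z$, or, when $|Z|\ge2$, a DEL of a leaf of $Z$. Such a mutation changes only $Z$. We divide the run into rounds of up to three stages, ignoring the order of children in the notation.

*Stage 0* lasts until an INS at the root uses the function and terminal $(OR,0)$ or $(AND,1)$. Call the pair used $(\circ,e)$, and let $\bullet$ be the other one of AND and OR. The insertion is neutral, hence accepted.

*Stage 1.* The tree has the form $H\circ e$. The stage lasts until the first mutation that is not inside $H$. If this is an INS at $e$ with function $\bullet$, it is neutral and Stage 2 begins. Otherwise the round ends.

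*Stage 2.* The tree has the form $H\circ(e\bullet G)$, that is,
$$H\vee(0\wedge G)\qquad\text{or}\qquad H\wedge(1\vee G).$$
It computes the same function as $H$, so every mutation inside $G$ is accepted. The round ends with the first mutation that is inside neither $H$ nor $G$, whether or not it is accepted.

A round is *complete* if it ends in Stage 2 with the deletion of $e$ while $|G|=k$. Its last offspring is then $H\circ G$. Note that $H$ may change during the round.

**Length of a round.** By Proposition 1, Stage 0 lasts at most $3|F||L|$ expected sweeps. Each other stage lasts at most 3, since a deletion of $e$ ends it. So a round lasts $O(n)$ expected sweeps, whatever the past.

**Probability of a complete round.** Let $m\ge2$ be the current size, and call $3m$ times the probability of a mutation its *weight*. A DEL or a SUB at a given leaf has weight 1. An INS at a given node has weight $\alpha=m/(2m-1)\in(1/2,2/3]$.

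The mutations that end Stage 1 have total weight at most $2\alpha+3<5$. Those that start Stage 2 have weight $\alpha/|F|\ge1/32$. So Stage 2 begins with probability at least $1/160$, and it begins with $|G|=1$.

In Stage 2 let $j=|G|$. The insertions in $G$ have weight $(2j-1)\alpha\in[j-\frac12,j]$. The deletions of leaves of $G$ have weight $j$, and they end the round if $j=1$. All other mutations that end the round have total weight at most $3\alpha+3\le5$. Define
$$\varphi(0)=0,\qquad\varphi(1)=1,\qquad\varphi(j+1)=\big(1+12/\sqrt j\big)\varphi(j).$$
For $j\ge1$ and $r=\sqrt j$ we have
$$\varphi(j)-\varphi(j-1)=\frac{12\varphi(j)}{\sqrt{j-1}+12}\le\frac{12\varphi(j)}{r+11}.$$
Consider the potential that equals $\varphi(|G|)$ during Stage 2 and 0 once the round has ended. Its expected change in one iteration, multiplied by $3m/\varphi(j)$, is at least
$$\Big(r^2-\frac12\Big)\frac{12}r-\frac{12r^2}{r+11}-5=\frac{132r}{r+11}-\frac6r-5\ge11-6-5=0 .$$
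Stopped when $|G|=k$ or the round ends, the potential is a bounded submartingale. Hence $|G|$ reaches $k$ with probability at least $1/\varphi(k)\ge e^{-24\sqrt k}$.

From there, the next mutation that changes $|G|$ or ends the round is the deletion of $e$ with probability at least $1/(2k+5)$. Altogether a round is complete with probability at least
$$\rho=\frac{e^{-24\sqrt k}}{160(2k+5)}=\Omega\big(e^{-25\sqrt k}\big).$$

**Outcome of a complete round.** For each iteration of Stages 1 and 2, record the stage, the tree $H$, the number $|G|$ and the kind of mutation. The kinds are: inside $H$; INS, DEL or SUB inside $G$; start of Stage 2; deletion of $e$; any other end of the round.

The weights depend only on $|H|$ and $|G|$, and the acceptance of a mutation inside $H$ depends only on $H$ and its mutant. So the law of the next entry of the record depends neither on $(\circ,e)$ nor on $G$ beyond its size. Initially the two values of $(\circ,e)$ are equally likely, and $G$ is created as an independent uniform leaf. By Lemma 1 and induction, conditional on the record, $(\circ,e)$ remains uniform and $G$ remains independent of it and uniform on $\mathcal T_{|G|}$.

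Thus, given the record of a complete round, its last offspring is a random $k$-patch of the final $H$. Either the goal has already been reached, or $H\notin\mathcal A$ has fitness $i$ and the offspring improves it with probability at least $p$.

Each round therefore reaches the goal with conditional probability at least $\rho p$. Round $\nu$ is needed with probability at most $(1-\rho p)^{\nu-1}$, and whether it is needed is known when it starts. Summing over $\nu$ gives $O(n/(\rho p))$ expected sweeps. □

**Theorem 3.** *Let $f$ be semantic with values in $\{0,\dots,K\}$, and let $\mathcal A$ be a semantic set containing all trees of fitness 0. Suppose that for $i=1,\dots,K$ a random $k$-patch strictly improves every $H\notin\mathcal A$ of fitness $i$ with probability at least $p_i\in(0,1]$. Then the conclusions of Theorem 2 hold with*
$$W=O\Big(ne^{25\sqrt k}\sum_{i=1}^K\frac1{p_i}\Big).$$

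*Proof.* Each fitness level is left at most once, and Lemma 3 holds for every starting tree. Summing over the levels verifies the hypothesis of Theorem 2. □

## 4 Analysis for Complete Training Sets

In this section the training set consists of all $N=2^n$ rows of the truth table and the fitness is exact. Theorem 4 shows that every target is evolved in time polynomial in $N$. A *$k$-subcube* is a subset of $\{0,1\}^n$ obtained by fixing exactly $k\ge1$ variables.

**Proposition 2.** *Let $B$ be a $k$-subcube and $b\in\{0,1\}$. A random $k$-patch of $H$ equals $b$ on $B$ and agrees with $H$ elsewhere with probability at least*
$$q_k=\frac{k!}{2|F|^{k-1}(2n+2)^k}\ \ge\ \frac1{(64e)^k\binom nk}.$$

*Proof.* Given the shape of $G$, its labels are independent and uniform. For $b=1$ it suffices that the patch is $H\vee G$, that all functions in $G$ are AND, and that its leaves are the $k$ literals defining $B$, in any order. For $b=0$, exchange AND with OR and negate the literals. The inequality follows from $|F|\le16$, $2n+2\le4n$, $k!\ge(k/e)^k$ and $\binom nk\ge(n/k)^k$. □

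**Theorem 4.** *Let $\beta=\log(2e|F|)$. For every Boolean function of $n$ variables, the (1+1) GP using the complete truth table evolves the function in expected time at most $N^{1+2\beta+o(1)}$, with expected maximum tree size at most $N^{1+\beta+o(1)}$. For $F=\{AND,OR\}$ these bounds are $O(N^8)$ and $O(N^{4.5})$.*

*Proof.* Apply Theorem 3 with $K=N$, $k=n$ and $\mathcal A=\{X:f(X)=0\}$. Each row is an $n$-subcube. A tree of fitness $i$ has $i$ wrong rows, and the events that a patch changes exactly one given row are disjoint. So we may take $p_i=iq_n$.

Since $n!\ge(n/e)^n$, we have $1/q_n=O((2e|F|)^n)=O(N^\beta)$. Hence $W=O(n^2e^{25\sqrt n}N^\beta)=N^{\beta+o(1)}$. For $|F|=2$ we have $\beta<3.45$. □

The worst-case time is therefore $N^{\Theta(1)}$. Indeed, $|\mathcal T_m|\le(4|F||L|)^m$, so almost all of the $2^N$ targets need $\Omega(N/\log n)$ leaves, and hence $\Omega(N/\log n)$ iterations. Sampling trees without regard to fitness would need $2^{\Omega(N)}$ trials for most targets.

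Neutral mutations are essential. For $n\ge3$, every tree with at most two leaves differs from the parity of $n$ variables on exactly $N/2$ rows. On this target the (1+1) GP\* of [13], which accepts only improvements, never leaves its first leaf.

## 5 Analysis for Incomplete Training Sets

In this section the training set is a random sample. We first consider arbitrary targets. We then prove learning guarantees for decision trees and DNF formulae, and finish with a lower bound for parity.

### 5.1 Analysis for Arbitrary Targets

Theorem 5 shows that random training sets of polynomial size are fitted in polynomial time. This includes parity, for which [13] found a logarithmic threshold on the training set size when $F=\{XOR\}$. Theorem 6 bounds the gap between training and generalisation error.

**Theorem 5.** *Fix $\eta>0$, and draw $s\le\mathrm{poly}(n)$ inputs uniformly at random. With probability $1-e^{-\Omega(n)}$ the following holds for all labellings of these inputs. The (1+1) GP with exact fitness fits the training set in expected time $O(s^{1+2\log(2|F|)+\eta}\,n^2\log n)$. For $F=\{AND,OR\}$ this is $O(s^{5+\eta}n^2\log n)$.*

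*Proof.* Fix a small constant $\gamma>0$. With probability at least $1-s^2e^{-2\gamma^2n}$, any two of the inputs agree in at most $(\frac12+\gamma)n$ positions. Assume this, and let $k=O(\log n)$ be the least integer with $(\frac12+\gamma)^k\le1/(2s)$.

Let $a$ be a misclassified input with label 1. Consider the event that the patch is $H\vee G$, all functions in $G$ are AND, and each leaf of $G$ is one of the $n$ literals true at $a$. Its probability is
$$\frac1{2|F|^{k-1}}\Big(\frac n{2n+2}\Big)^k=\Omega\big((2|F|)^{-k}\big).$$
Conditional on this event, $G$ is true at any other given training input with probability at most $1/(2s)$. So with conditional probability at least $1/2$ the patch corrects $a$ and changes no other training output. The case of label 0 is dual.

These events are disjoint for different $a$, so $p_i=\Omega(i(2|F|)^{-k})$. Theorem 3 applies with $K=s$ and $W=O(ne^{25\sqrt k}(2|F|)^k\log(2s))$. Finally, $k\le(1+\gamma')\log s+O(1)$, where $\gamma'\to0$ as $\gamma\to0$. Choosing $\gamma$ small enough proves the claim. □

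Since even random labels are fitted, a low training error does not by itself imply generalisation. Bounds in terms of tree size, such as those for symbolic regression in [15], do not help when the trees are larger than the training set. The next theorem depends instead on the number of improvements. Its proof follows the principle, used for Markov processes by Harel et al. [8], of dominating the law of the output by a measure that does not depend on the data.

**Theorem 6.** *Let $S$ consist of $s$ independent examples from any distribution, and let the fitness function depend on $S$ in any way. With probability at least $1-\delta$ over $S$ and the run, for all $t\ge0$,*
$$|\mathrm{err}(X_t)-\mathrm{err}_S(X_t)|\le\sqrt{\frac{(K_t+4)\ln(t+2)+\ln(2/\delta)}{2s}}.$$

*Proof.* Fix $t$ and $K\le t$. Call a tree *bad* if its gap exceeds the stated bound with $K$ in place of $K_t$. By Hoeffding's inequality, a fixed tree is bad with probability at most $\delta(t+2)^{-K-4}$.

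Lemma 2 holds for each $S$ with the same measure $\pi$, and $|X_t|\le t+1$. Therefore
$$P(X_t\text{ is bad and }K_t=K)\le(t+1)^K\sum_{|Y|\le t+1}\pi(Y)P(Y\text{ is bad})\le\delta(t+2)^{-3}.$$
The sum over $0\le K\le t$ and $t\ge0$ is less than $\delta$. □

With resolution $K$ there are at most $K$ improvements. Rounding the fitness thus limits both bloat and overfitting. The use of a coarse score against overfitting goes back to the Ladder mechanism of Blum and Hardt [2]. In the present setting the algorithm also learns, in every iteration, whether its offspring is neutral or worse. Theorem 6 shows that this additional information does no harm.

### 5.2 Analysis for Decision Trees

Let $\mathcal D$ be any distribution on $\{0,1\}^n\times\{0,1\}$. The label need not be a function of the input. Let $\mathrm{opt}_k$ be the least generalisation error of a decision tree of depth at most $k$. Theorem 7 shows that the (1+1) GP comes within $\varepsilon$ of this value, which is the guarantee of agnostic learning. Below, $c$ denotes a sufficiently large absolute constant.

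**Theorem 7.** *Let $1\le k\le n$, let $\varepsilon,\delta\in(0,\frac12)$, and let $K\ge2^{k+2}/\varepsilon$ be an integer. There is an integer*
$$T=2^{O(k)}\binom nk^2n^2K^3\log(nK)\log^4(1/\delta)$$
*such that, for every $\mathcal D$ and every $s\ge c\,(K\ln T+\ln(1/\delta))/\varepsilon^2$, the (1+1) GP with resolution $K$ satisfies*
$$P\big(\mathrm{err}(X_T)\le\mathrm{opt}_k+\varepsilon\big)\ge1-\delta .$$

*Proof.* Let $g$ be a decision tree attaining $\mathrm{opt}_k$. By removing repeated queries and adding redundant ones, we may assume that each of its paths queries exactly $k$ distinct variables. Its leaves then partition the inputs into $2^k$ many $k$-subcubes, on each of which $g$ is constant. Fix $S$ and put
$$\mathcal A=\big\{X:f(X)\le\lceil K\,\mathrm{err}_S(g)\rceil+2^k\big\}.$$
If $H\notin\mathcal A$, then
$$K\,\mathrm{err}_S(H)>f(H)-1\ge K\,\mathrm{err}_S(g)+2^k .$$
The difference $\mathrm{err}_S(H)-\mathrm{err}_S(g)$ is a sum of contributions from the $2^k$ subcubes, so one subcube contributes more than $1/K$. Giving $H$ the value of $g$ on that subcube lowers $f$ by at least 1.

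By Proposition 2, Theorem 3 applies with $p_i=q_k$ and $W=2^{O(k)}nK\binom nk$. Take $\lambda=\lceil\log(6/\delta)\rceil$, and let $T$ be the time bound of Theorem 2, rounded up. It has the stated form and does not depend on $S$. With probability at least $1-\delta/3$ the algorithm enters $\mathcal A$ by time $T$. It never leaves $\mathcal A$, so in that case
$$\mathrm{err}_S(X_T)\le\mathrm{err}_S(g)+\frac{2^k+1}K\le\mathrm{err}_S(g)+\frac\varepsilon2 .$$
By Hoeffding's inequality, $\mathrm{err}_S(g)\le\mathrm{opt}_k+\varepsilon/4$ with probability at least $1-\delta/3$. By Theorem 6 and $K_T\le K$, we have $\mathrm{err}(X_T)\le\mathrm{err}_S(X_T)+\varepsilon/4$ with probability at least $1-\delta/3$. A union bound completes the proof. □

For $K=\Theta(2^k/\varepsilon)$ and constant $\delta$, a training set of size $O(2^k\varepsilon^{-3}(k\log n+\log(1/\varepsilon)))$ suffices. It grows only logarithmically with the number of variables.

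**Corollary 2.** *Let the inputs be uniformly distributed, let $M\ge2$ and let $\delta$ be constant. With suitable resolution and training set size, the (1+1) GP comes within $2\varepsilon$ of the best decision tree with $M$ leaves, of any depth, in $n^{O(\log(M/\varepsilon))}$ iterations with probability at least $1-\delta$.*

*Proof.* Remove repeated queries and cut the decision tree at depth $k=\min\{n,\lceil\log(M/\varepsilon)\rceil\}$. This changes its value on at most an $\varepsilon$ fraction of the inputs. Apply Theorem 7. □

### 5.3 Analysis for DNF Formulae

For targets in disjunctive normal form we give the two kinds of mistake different weights. Let $FP(X)$ and $FN(X)$ be the fractions of $S$ that are false positives and false negatives of $X$. Call a term *long* if it has more than $k$ literals, where $k\ge1$.

**Theorem 8.** *Let $\varepsilon,\delta\in(0,\frac12)$, and let the labels be given by a DNF with at most $M$ terms. Let the inputs follow any distribution under which the probability of satisfying some long term is at most $\varepsilon/16$. Put $\eta=\varepsilon/8$, $K=\lceil M/\eta^2\rceil$ and $f=\lceil K(FP+\eta FN)\rceil$. There is an integer*
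$$T=2^{O(k)}n^{2k+2}K^3\log(nK)\log^4(1/\delta)$$
*such that the following holds with probability at least $1-\delta$ whenever $s\ge c\,(K\ln T+\ln(1/\delta))/\varepsilon^2$. The (1+1) GP reaches a tree with training error at most $\varepsilon/2$ within $T$ iterations, and the first such tree has generalisation error at most $\varepsilon$.*

*Proof.* By Hoeffding's inequality, with probability at least $1-\delta/3$ at most an $\eta$ fraction of $S$ satisfies a long term. Assume this, and let $\mathcal A=\{X:\mathrm{err}_S(X)\le4\eta\}$. For $H\notin\mathcal A$ there are two cases.

(1) $FP(H)>2\eta$. The patch $H\wedge G$, where $G$ is a conjunction of $k$ zeros, has $FP+\eta FN\le\eta$. This is a decrease of more than $\eta\ge1/K$.

(2) $FN(H)>2\eta$. Then more than an $\eta$ fraction of $S$ consists of false negatives that satisfy a term with at most $k$ literals. One such term covers false negatives making up more than an $\eta/M$ fraction of $S$. Let $G$ be this term, padded with ones to $k$ leaves. The patch $H\vee G$ creates no false positive, so it lowers $FP+\eta FN$ by more than $\eta^2/M\ge1/K$.

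In both cases $f$ decreases. The required patch has probability at least $\frac12|F|^{-(k-1)}|L|^{-k}\ge(64n)^{-k}$. Theorem 3 with $\lambda=\lceil\log(6/\delta)\rceil$ shows that $\mathcal A$ is reached by time $T$, except with probability $\delta/3$. By Theorem 6, except with probability $\delta/3$, the generalisation gap is at most $\varepsilon/2$ at all times up to $T$. □

A $k$-DNF has no long terms. For constant $k$, these formulae are therefore learned in polynomial time under every distribution. Exchanging the weights of the two classes gives the same result for $k$-CNF, and in particular for conjunctions of any set of literals. Under the uniform distribution, the choice $k=\lceil\log(16M/\varepsilon)\rceil$ shows that every DNF with $M$ terms is learned in $n^{O(\log(M/\varepsilon))}$ iterations, for constant $\delta$.

### 5.4 Analysis for Parity

Exhaustive search finds a parity of $k$ variables among $\binom nk$ candidates. Theorem 9 shows that the (1+1) GP needs about the square of this number, so the square in Theorem 7 cannot be removed. The proof combines the Fourier counting argument for statistical queries [1] with an effect of bloat: in $t$ neutral iterations the computed function moves a total distance of only about $\sqrt t$.

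Let $Y_0,Y_1,\dots$ be the run in which every offspring is accepted. Let $\Delta_u$ be the fraction of $\{0,1\}^n$ on which $Y_{u-1}$ and $Y_u$ differ, and let $V_t=\Delta_1+\dots+\Delta_t$.

**Lemma 4.** *For $F=\{AND,OR\}$ and $t\ge2$, $E[V_t]=O(\sqrt t\log^2t)$.*

*Proof.* By Lemma 1, given $|Y_u|=m$, the tree $Y_u$ is uniform on $\mathcal T_m$. Fix its shape and an input. Call a node *pivotal* if changing its value changes the output.

Consider a node $v$ of depth $h(v)$, and condition on all labels other than the functions at its proper ancestors. This fixes the values of the subtrees hanging off the path to $v$. At each ancestor, exactly one of AND and OR passes on the value coming from $v$. So $v$ is pivotal with probability $2^{-h(v)}$.

The number $2^{-h(v)}$ is also the probability that a uniformly random descent from the root visits $v$. Its sum over the leaves is therefore 1. Its sum over all nodes is one plus the expected depth of the leaf reached. That expected depth is the entropy of a distribution on $m$ leaves, so it is at most $\log m$.

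An INS or a SUB changes the output only if the chosen node is pivotal. A DEL changes it only if the parent of the chosen leaf is pivotal. Averaging over shapes and inputs,
$$E\big[\Delta_{u+1}\,\big|\,|Y_u|=m\big]\le\frac13\Big(\frac{1+\log m}{2m-1}+\frac1m+\frac2m\Big)\le\frac{4+\log m}{3m}.\tag{2}$$

The size moves up and down with probability $1/3$ each, except that it cannot fall below 1. Hence $E|Y_t|^2\le t+1$. The function $\psi(m)=m\ln m$ has expected increase at least $1/(3m)$ at every size $m\ge1$. For $m\ge2$ this is because $\psi''(m)=1/m$ is convex, and for $m=1$ it is because $2\ln2\ge1$. It follows that
$$\sum_{u<t}E\frac1{3|Y_u|}\le E\,\psi(|Y_t|)\le\sqrt{t+1}\,\ln(t+1).$$
Together with (2) and $|Y_u|\le t+1$, this proves the lemma. □

**Theorem 9.** *Let $F=\{AND,OR\}$, let the resolution $K$ be odd, and let the inputs be uniformly distributed. For all $1\le k\le n$, $s\ge1$ and $t\ge2$ there is a parity of $k$ variables for which, as the target,*
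$$P\Big(\exists u\le t:\ \mathrm{err}(X_u)\le\frac12-\frac1{4K}\Big)\le O\bigg(\frac{K^3\sqrt t\log^2t}{\binom nk}\bigg)+2(t+1)e^{-s/(8K^2)}.$$

*Proof.* Let $\theta=1/(4K)$. For a set $I$ of variables, let $e_I(Y)$ be the fraction of inputs on which $Y$ differs from the parity of $I$. Parseval's identity gives $\sum_I(1-2e_I(Y))^2=1$. So for each tree at most $1/\theta^2$ sets satisfy $|e_I(Y)-\frac12|\ge\theta/2$.

Call $I$ *visible* if $|e_I(Y_u)-\frac12|\ge\theta$ for some $u\le t$. Mark $Y_0$, and then mark each $Y_u$ with $u\le t$ that differs from the last marked tree on more than a $\theta/2$ fraction of the inputs. At most $1+2V_t/\theta$ trees are marked. Every visible set satisfies $|e_I(Y)-\frac12|\ge\theta/2$ for some marked tree $Y$. By Lemma 4, the expected number of visible sets is at most
$$\frac{1+2E[V_t]/\theta}{\theta^2}=O(K^3\sqrt t\log^2t).$$

Choose the target set $I$ uniformly among the sets of size $k$, and draw the training set, both independently of $(Y_u)$. The probability that $I$ is visible is bounded by the first term in the statement. By Hoeffding's inequality, the second term bounds the probability that $|\mathrm{err}_S(Y_u)-e_I(Y_u)|\ge\theta$ for some $u\le t$.

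If neither event occurs, then $|\mathrm{err}_S(Y_u)-\frac12|<1/(2K)$ for all $u\le t$. As $K$ is odd, all these trees have the same fitness $(K+1)/2$. Couple the algorithm with $(Y_u)$ by using the same mutations until its first rejection. Then $X_u=Y_u$ and $\mathrm{err}(X_u)>\frac12-\theta$ for all $u\le t$. The bound holds on average over $I$, and hence for some $I$. □

**Corollary 3.** *Let $F=\{AND,OR\}$, $\varepsilon\le1/4$ and $\delta=1/4$, and let $K$ be the least odd integer that is at least $2^{k+2}/\varepsilon$. For all $s\ge cK^3k\log(nK)$, the number of iterations that the (1+1) GP with resolution $K$ needs, in the worst case over $\mathcal D$, to reach generalisation error $\mathrm{opt}_k+\varepsilon$ with probability $1-\delta$ is $\binom nk^2$, up to factors polynomial in $n$, $2^k$ and $1/\varepsilon$. For constant $k$ and $\varepsilon$ it lies between $\Omega(n^{2k}/\log^4n)$ and $O(n^{2k+2}\log n)$.*

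*Proof.* The upper bound is Theorem 7. Its condition on $s$ holds because $K\ge1/\varepsilon$ and $\ln T=O(k\log(nK))$.

A parity of $k$ variables has $\mathrm{opt}_k=0$. Let $t=\big\lfloor c'\binom nk^2/(K^6k^4\log^4n)\big\rfloor$ for a small constant $c'>0$. If $t<2$, the lower bound is trivial. Otherwise both terms in Theorem 9 are below $1/4$, so $t$ iterations do not suffice. □

## 6 Conclusions

We have shown that the (1+1) GP without bloat control is a general method for evolving Boolean functions. With AND, OR, the literals and the constants, it evolves every target in time polynomial in the truth table and fits random training sets in polynomial time. With a rounded fitness it learns decision trees agnostically, and with class weights it learns DNF formulae. For decision trees the runtime is determined up to polynomial factors. Bloat and overfitting are both governed by the number of strict improvements. Neutral growth lets the algorithm escape from local optima, at the price of roughly squaring the time.

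The results have three limitations. First, the escape mechanism uses the two constants, and we do not know whether Theorem 4 holds without them. Second, Theorems 7 and 8 use a rounded fitness. With exact fitness the number of improvements may be as large as the training set, in which case Theorem 6 gives no information. Third, our bounds for the complete truth table are polynomial in $N$. They do not settle the problem raised in [5] of removing the size limit from their $\mathrm{poly}(n)$ bound for conjunctions.

Natural next steps are to determine whether a bias towards deletions removes the square from Corollary 3, and to extend Theorem 1 to populations and crossover.

## References

1. Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., Rudich, S.: Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In: STOC 1994, pp. 253–262 (1994)
2. Blum, A., Hardt, M.: The Ladder: a reliable leaderboard for machine learning competitions. In: ICML 2015, pp. 1006–1014 (2015)
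3. Dang, D.-C., Kalkreuth, R., Opris, A.: Runtime analysis of Cartesian genetic programming in evolving Boolean functions. arXiv:2606.15923 (2026)
4. Doerr, B., Kötzing, T., Lagodzinski, J.A.G., Lengler, J.: Bounding bloat in genetic programming. arXiv:1806.02112 (2018)
5. Doerr, B., Lissovoi, A., Oliveto, P.S.: (1+1) genetic programming with functionally complete instruction sets can evolve Boolean conjunctions and disjunctions with arbitrarily small error. Artif. Intell. **319** (2023). arXiv:2303.07455
6. Durrett, G., Neumann, F., O'Reilly, U.-M.: Computational complexity analysis of simple genetic programming on two problems modeling isolated program semantics. In: FOGA 2011, pp. 69–80 (2011)
7. Ehrenfeucht, A., Haussler, D.: Learning decision trees from random examples. Inf. Comput. **82**(3), 231–246 (1989)
8. Harel, I., Wolanowsky, Y., Vardi, G., Srebro, N., Soudry, D.: Temperature is all you need for generalization in Langevin dynamics and other Markov processes. In: NeurIPS 2025. arXiv:2505.19087
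9. Koza, J.R.: Genetic Programming: On the Programming of Computers by Means of Natural Selection. MIT Press (1992)
10. Lissovoi, A., Oliveto, P.S.: On the time and space complexity of genetic programming for evolving Boolean conjunctions. J. Artif. Intell. Res. **66**, 655–689 (2019)
11. Lissovoi, A., Oliveto, P.S.: Computational complexity analysis of genetic programming. In: Doerr, B., Neumann, F. (eds.) Theory of Evolutionary Computation, pp. 475–518. Springer (2020)
12. Lyons, T.J., Zheng, W.: A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Astérisque **157–158**, 249–271 (1988)
13. Mambrini, A., Oliveto, P.S.: On the analysis of simple genetic programming for evolving Boolean functions. In: EuroGP 2016. LNCS, vol. 9594, pp. 99–114. Springer (2016)
14. Moraglio, A., Mambrini, A., Manzoni, L.: Runtime analysis of mutation-based geometric semantic genetic programming on Boolean functions. In: FOGA XII, pp. 119–132 (2013)
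15. Nomura, M., Hamano, R., Ono, I.: On the generalization bounds of symbolic regression with genetic programming. arXiv:2604.17402 (2026)
16. Peyre, R.: A probabilistic approach to Carne's bound. Potential Anal. **29**, 17–36 (2008)
17. Rémy, J.-L.: Un procédé itératif de dénombrement d'arbres binaires et son application à leur génération aléatoire. RAIRO Inform. Théor. **19**(2), 179–195 (1985)
18. Tosh, C., Hsu, D.: Simple and near-optimal algorithms for hidden stratification and multi-group learning. In: ICML 2022 (2022)
19. Valiant, L.G.: A theory of the learnable. Commun. ACM **27**(11), 1134–1142 (1984)
20. Verbeurgt, K.: Learning DNF under the uniform distribution in quasi-polynomial time. In: COLT 1990, pp. 314–326 (1990)
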